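# A best possible approximation algorithm for minimum cardinality generators of cones

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Given a finite set $S$ of vectors, we ask for a smallest subset that generates the same convex cone. Mayer and von der Warth showed that every conically independent generator is within a factor of two of this minimum. We lower the factor to $3/2$ with a deterministic polynomial-time algorithm that applies to all cones given by rational vectors. We also prove that every smaller constant factor is NP-hard to achieve, so $3/2$ is the exact approximation threshold. The algorithm shortens an ear decomposition of the lineality space until a family of odd-codimensional subspaces certifies the guarantee.

**Keywords:** cone; minimum cardinality; positive basis; ear decomposition; approximation threshold
**MSC Subject Classification:** 90C27, 68W25, 52B55

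## 1 Introduction

Let $S\subseteq\mathbb R^n$ be finite. As in [1, Definition 4], a generator is a subset of $S$ with the same conic hull as $S$, and it is conically independent if none of its elements can be deleted. Formal definitions are given in Section 2.

Building on the classical case of linear spaces [2], Mayer and von der Warth prove that a conically independent generator has at most twice the size of a minimum one [1, Theorem 16]. This gives a polynomial-time 2-approximation, and we know of no better factor for general cones. They also compute a smallest generating set exactly [1, Algorithm 20], but their output may contain a vector outside $S$. This is not allowed when one has to select among given objective functions or given inequalities.

We improve on [1] by computing a generator of less than $3/2$ times the minimum size in polynomial time (Theorem 22). If the lineality space has dimension $d\ge1$, the output exceeds the minimum by at most $(d-1)/2$ vectors. Unless $\mathrm P=\mathrm{NP}$, neither the factor $3/2$ nor the coefficient $1/2$ can be lowered (Theorem 24).

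The closest earlier work concerns vectors of the form $e_v-e_u$, for which the problem is the minimum equivalent digraph problem. There the factor $\pi^2/6+\varepsilon$ was obtained in [3], and $3/2$-approximations were presented in [4, 5]. Hajiaghayi and Yun [6] discuss gaps in the latter proofs and reach $3/2-2^{-300}$. These arguments use the vertices and paths of the digraph. We do not improve the factor of [6] for digraphs, but Theorem 24 shows that it cannot be extended to cones unless $\mathrm P=\mathrm{NP}$.

Several of our tools are borrowed. Splitting a positive spanning set into ears goes back to Reay [7]. For undirected graphs, ear decompositions were linked to matchings by Frank [8], and this link was used for approximation in [9]. See [10] for matroids in characteristic two, and [11] for the limits of Frank's formula beyond graphs. Sebő and Vygen [12] use Rado's theorem to reselect short ears. Our blossoms and our lower bound are modelled on Edmonds' matching algorithm [13] and on Lovász' min-max formula for linear matroid parity [14]. The contribution here is a blossom construction that works for positive combinations of arbitrary real vectors, together with the matching hardness result. Apart from basic polyhedral theory, the proofs rely only on Theorems 4 and 23.

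## 2 Preliminaries

Throughout, $S\subseteq\mathbb R^n$ is finite and $[k]=\{1,\dots,k\}$. In statements about running time, $S$ is rational and encoded in binary.

**Definition 1** (Generator, Lineality space): We write $\operatorname{cone}(S)$ for the set of nonnegative linear combinations of $S$. A generator is a set $S'\subseteq S$ with $\operatorname{cone}(S')=\operatorname{cone}(S)$. The minimum size of a generator is denoted by $\operatorname{opt}(S)$. The lineality space is $L=\operatorname{cone}(S)\cap-\operatorname{cone}(S)$. We put $d=\dim L$ and $S_L=S\cap L$.

**Remark 2**: Conic independence alone cannot give a factor below two. For $d\geq 2$, the set $\{\pm e_1,\dots,\pm e_d,-\sum_ie_i\}$ has conically independent generators of sizes $2d$ and $d+1$.

Let $\pi$ be the orthogonal projection onto $L^\perp$. The cone $\pi(\operatorname{cone}(S))$ is pointed [1, Lemma 12]. Let $\rho$ be the number of its extreme rays. The next lemma restates the decomposition used in [1].

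**Lemma 3**: A set $S'\subseteq S$ is a generator if and only if $\operatorname{cone}(S'\cap L)=L$ and $\pi(S')$ contains a nonzero vector on every extreme ray of $\pi(\operatorname{cone}(S))$. In particular, $\operatorname{opt}(S)=\rho+\operatorname{opt}(S_L)$.

*Proof*: If a sum of elements of $\operatorname{cone}(S)$ lies in $L$, then so does each summand. Hence $\operatorname{cone}(S')\cap L=\operatorname{cone}(S'\cap L)$. Since $\operatorname{cone}(S)=L+\pi(\operatorname{cone}(S))$, the set $S'$ is a generator exactly when $\operatorname{cone}(S'\cap L)=L$ and $\operatorname{cone}(\pi(S'))=\pi(\operatorname{cone}(S))$. A subset of a pointed polyhedral cone generates it exactly when it contains a nonzero vector on every extreme ray. □

We use Rado's theorem [15] in the following form. Its algorithmic part is matroid intersection [16, Chapter 41], applied to bases of the spaces $W_j$.

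**Theorem 4** (Rado, Edmonds): Let $Q_0,W_1,\dots,W_q$ be subspaces of a finite-dimensional real space $X$. For a subspace $Q\subseteq X$, let $\nu(Q)=|\{j: W_j\not\subseteq Q\}|$. Then
$$\min_{w_j\in W_j}\ \dim X/\big(Q_0+\operatorname{span}(w_1,\dots,w_q)\big)\;=\;\max_{Q_0\subseteq Q\subseteq X}\big(\dim X/Q-\nu(Q)\big).$$
The maximum is attained by a subspace $Q$ that is the sum of $Q_0$ and some of the $W_j$. For rational data, such a $Q$ and minimizing vectors $w_j$ can be found in polynomial time.

**Remark 5**: The minimizers in Theorem 4 form a nonempty Zariski-open subset of $W_1\times\dots\times W_q$. Hence any two choices of $Q_0$ have a common minimizer.

## 3 Ear decompositions and minimum generators

By Lemma 3, only the lineality space matters. In this section we therefore assume $\operatorname{cone}(S)=L$ and $d\ge1$. We compare our generator with a lower bound that ignores signs.

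**Definition 6** (Doubly spanning): A set $H\subseteq S$ is doubly spanning if it spans $L$ linearly and still does so after the deletion of any one element. The minimum size of such a set is denoted by $\beta(S)$.

Every generator $H$ is doubly spanning, because $-h\in\operatorname{cone}(H)$ implies $h\in\operatorname{span}(H\setminus\{h\})$. Thus
$$d+1\le\beta(S)\le\operatorname{opt}(S).\tag{1}$$

**Definition 7** (Ear, Ear decomposition): Let $F\subseteq L$ be a subspace. A nonempty set $D\subseteq S$ is an ear over $F$ if the space $\{\lambda\in\mathbb R^D:\sum_{s\in D}\lambda_ss\in F\}$ is spanned by one strictly positive vector. An ear decomposition is a sequence $D_1,\dots,D_k$ of sets of size at least two such that, with $F_i=\operatorname{span}(D_1\cup\dots\cup D_i)$, each $D_i$ is an ear over $F_{i-1}$ and $F_k=L$.

Every proper subset of an ear $D$ over $F$ is linearly independent modulo $F$. Moreover, $F+\operatorname{cone}(D)$ is a subspace of dimension $\dim F+|D|-1$. An ear of size one lies in $F$, and a larger ear is disjoint from $F$.

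**Lemma 8**: An ear decomposition exists and can be found in polynomial time. The union of an ear decomposition with $k$ ears is a generator of size $d+k$, and $k\le d$.

*Proof*: If $F\ne L$, the images of $S\setminus F$ generate $L/F$ as a cone. Hence the polytope
$$\Big\{\lambda\in\mathbb R_{\ge0}^{S\setminus F}:\ \sum\lambda_s=1,\ \sum\lambda_ss\in F\Big\}$$
is nonempty. The support of any vertex is an ear over $F$ of size at least two. Start with $F=\{0\}$ and iterate. In any ear decomposition, induction gives $\operatorname{cone}(D_1\cup\dots\cup D_i)=F_i$, and $d=\sum_i(|D_i|-1)$. □

Our goal is $k\le\beta(S)/2$. Fix an ear decomposition $D_1,\dots,D_k$ with union $T$. We will either prove $2k\le\beta(S)$ or build a shorter decomposition. All intermediate subspaces of the new decomposition will be spanned by subsets of $T$ that contain no complete ear. This restriction keeps each old ear available, at any time, for the price of one new ear.

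**Definition 9** (State, Move): A state is a set $Z\subseteq T$ with $D_i\not\subseteq Z$ for all $i$. It captures the vectors in $\operatorname{span}(Z)$. A move leads from a state $Z$ to a state $Z'\supseteq Z$ such that $\operatorname{span}(Z')=\operatorname{span}(Z\cup C)$ for some ear $C$ over $\operatorname{span}(Z)$.

States are linearly independent. If $m$ moves lead from $\emptyset$ to a state that captures $L$, then their ears of size at least two form an ear decomposition with at most $m$ ears.

Let $N=\{x\in\mathbb R^S:\sum_sx_ss=0\}$ be the space of linear relations of $S$.

**Lemma 10**: For every state $Z$ one can find, in polynomial time, a list of moves $Z\to Z_a$ and relations $x^a\in N$ such that
1) the $x^a$ form a basis of $N$, and $Z_a$ captures the support of $x^a$;
2) for every $i\in[k]$, some $Z_a$ captures $D_i$.

*Proof*: Put $F=\operatorname{span}(Z)$ and $E_i=D_i\setminus Z$. We first check that $E_i$ is an ear over $F+F_{i-1}$. Consider a combination of $E_i$ and the sets $Z\cap D_j$, $j\ge i$, that lies in $F_{i-1}$. For $j=k,\dots,i+1$ in turn, its coefficients on $Z\cap D_j$ vanish, since this set is independent modulo $F_{j-1}$. What remains is a multiple of the positive relation of $D_i$ modulo $F_{i-1}$. Conversely, that relation restricts to a positive relation of $E_i$ modulo $F+F_{i-1}$.

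Next we claim:

(∗) For $u\in F+F_i$ there is $\sigma\subseteq E_1\cup\dots\cup E_i$ such that $Z\cup\sigma$ is a state and $u$ is, modulo $F$, a combination of $\sigma$ with strictly positive coefficients.

For $i=0$ take $\sigma=\emptyset$. For $i>0$, write $u$ as a combination of $E_i$ modulo $F+F_{i-1}$. Add a multiple of the positive relation of $E_i$ so that all coefficients are nonnegative and at least one is zero. Then apply induction to the remainder, which lies in $F+F_{i-1}$.

We now define sets $C$, each with a distinguished element $c$.

- For $s\in S\setminus T$, apply (∗) to $-s$. Put $C=\{s\}\cup\sigma$ and $c=s$.
- For $i\in[k]$, take a strictly positive combination of $E_i$ that lies in $F+F_{i-1}$, and apply (∗) with index $i-1$ to its negative. Put $C=E_i\cup\sigma$, and let $c=c_i$ be any element of $E_i$.

In both cases $Z'=Z\cup(C\setminus\{c\})$ is a state, hence independent, and a strictly positive combination of $C$ lies in $F$. So $C$ is an ear over $F$ and $Z\to Z'$ is a move. There is also a relation $x\in N$, unique up to scaling, that is positive on $C$ and zero outside $C\cup Z$. Its support is captured by $Z'$. The move for $i$ captures $D_i$.

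The relation for $s\in S\setminus T$ is the only one that is nonzero at $s$. The relation for $i$ is nonzero at $c_i$, where the relations for all $i'<i$ vanish. So the relations are independent. Their number is $|S|-|T|+k=|S|-d=\dim N$. □

**Definition 11** (Flat, Blossom): A flat is a proper subspace $P\subsetneq L$ spanned by a subset of $S$. We put
$$A(P)=(S\setminus P)\cup\bigcup_{i:\,D_i\not\subseteq P}D_i,\qquad U(P)=\operatorname{span}(A(P)),\qquad W(P)=U(P)\cap P.$$
A state $Z$ touches $P$ if $Z\not\subseteq P$, and it covers $P$ if $\operatorname{span}(Z)+P=L$. The flat $P$ is a blossom of value $v(P)\in\mathbb N_{\geq1}$ if $\dim L/P=2v(P)-1$ and, from every state that touches $P$, at most $v(P)-1$ moves lead to a state that covers $P$.

Capturing, touching and covering are all preserved by further moves. The next lemma shows that the move which touches a flat can also gain a direction inside it.

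**Lemma 12**: Let $P$ be a flat. From every state, one move leads to a state that touches $P$. If a linear functional $\psi$ on $L$ does not vanish on $W(P)$, the move can be chosen so that it also captures some $w\in W(P)$ with $\psi(w)\ne0$.

*Proof*: For the first claim, capture an ear $D_i\not\subseteq P$ by Lemma 10.2). For the second claim, note that
$$W(P)=\operatorname{span}(A(P)\cap P)+\big(\operatorname{span}(S\setminus P)\cap P\big).$$
Suppose $\psi(s)\neq0$ for some $s\in A(P)\cap P$. Then $s$ belongs to an ear $D_i\not\subseteq P$. Capture this ear and take $w=s$.

Otherwise $\psi$ is nonzero on a vector of $\operatorname{span}(S\setminus P)\cap P$. This vector is also a combination of $S\cap P$, as $P$ is a flat. So the functional
$$p(x)=\psi\Big(\sum_{s\in S\setminus P}x_ss\Big)$$
does not vanish on $N$. By Lemma 10.1), one move captures the support of a relation $x$ with $p(x)\ne0$. This support meets $S\setminus P$, so the new state touches $P$. It also captures
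$$w=\sum_{s\in S\setminus P}x_ss=-\sum_{s\in S\cap P}x_ss\in W(P).\qquad\square$$

Call a family $\mathcal P$ of flats *separated* if $A(P)\subseteq P'$ for all distinct $P,P'\in\mathcal P$. For such a family let $X=\bigcap_{P\in\mathcal P}P$, with $X=L$ if $\mathcal P=\emptyset$.

**Lemma 13**: Let $\mathcal P$ be separated and $\mathcal N\subseteq\mathcal P$.
1) The natural map $L/X\to\bigoplus_{P\in\mathcal P}L/P$ is an isomorphism. The image of $U(P)$ is the summand $L/P$, and $U(P)\cap X=W(P)$.
2) If a state $Z$ covers every $P\in\mathcal N$, then $\operatorname{span}(Z)+X+\sum_{P\in\mathcal P\setminus\mathcal N}U(P)=L$.
3) Suppose $Q+\operatorname{span}(w_P:P\in\mathcal N)=X$ for a subspace $Q$ and vectors $w_P\in W(P)$. Then, from every state, $|\mathcal N|$ moves lead to a state $Z$ that touches every $P\in\mathcal N$ and satisfies $X\subseteq Q+\operatorname{span}(Z)$.

*Proof*:
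1) The map is injective by the definition of $X$. We have $U(P)+P=L$, and $U(P)\subseteq P'$ for $P'\ne P$. The remaining claims follow.
2) Each element of $S$ is mapped into a single summand. So the image of $\operatorname{span}(Z)$ is the direct sum of its projections, and it contains $L/P$ for all $P\in\mathcal N$. Now use 1).
3) Treat the flats $P\in\mathcal N$ one at a time. Let $X_P=Q+\operatorname{span}(w_{P'}:P'\in\mathcal N\setminus\{P\})$, formed with the current vectors. If $X_P=X$, touch $P$ with one move and replace $w_P$ by $0$. Otherwise $X_P$ is a hyperplane of $X$. Choose $\psi$ that vanishes on $X_P$ but not on $w_P$, apply Lemma 12, and replace $w_P$ by the captured vector $w$. In both cases $Q+\operatorname{span}(w_P:P\in\mathcal N)=X$ remains true. At the end all $w_P$ are captured. □

We now trade old ears for blossoms, one ear at a time. For $I\subseteq[k]$ let $G_I=\operatorname{span}(\bigcup_{i\in I}D_i)$, and write $I-i$ for $I\setminus\{i\}$.

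**Definition 14** (Forest, Deficiency): Let $\mathcal P$ be a separated family of blossoms with intersection $X$. For a subspace $Q\subseteq X$ put
$$\nu(Q)=|\{P\in\mathcal P:W(P)\not\subseteq Q\}|,\qquad \delta(Q)=\min_{w_P\in W(P)}\dim X/\big(Q+\operatorname{span}(w_P:P\in\mathcal P)\big).$$
We call $\delta(Q)$ the deficiency of $Q$. A pair $(I,\mathcal P)$ with $I\subseteq[k]$ is a forest if

(F1) $|I|+\sum_{P\in\mathcal P}v(P)=k$, and

(F2) $G_I\subseteq X$, and $\nu(Q)\ge\dim X/Q+1$ for every subspace $Q$ with $G_I\subseteq Q\subsetneq X$.

The pair $([k],\emptyset)$ is a forest. By Theorem 4, (F2) implies $\delta(G_I)=0$. It even implies that suitable vectors $w_P$ span $X$ together with $G_I$ when any one prescribed blossom is left out.

The next three lemmas treat the possible values of $\delta(G_{I-i})$.

**Lemma 15**: If $(I,\mathcal P)$ is a forest and $\delta(G_{I-i})=0$ for some $i\in I$, then there is an ear decomposition with at most $k-1$ ears.

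*Proof*: Start from the empty state. Capture the ears $D_j$, $j\in I-i$, with $|I|-1$ moves. Apply Lemma 13.3) with $Q=G_{I-i}$ and $\mathcal N=\mathcal P$. After these $|\mathcal P|$ moves, $X$ is captured and all blossoms are touched. Cover them with at most $\sum_P(v(P)-1)$ further moves. By Lemma 13.2), the final state captures $L$. By (F1), we have used at most $k-1$ moves. □

**Lemma 16**: If $(I,\mathcal P)$ is a forest and $\delta(G_{I-i})=1$ for some $i\in I$, then there is a forest $(I-i,\mathcal P')$.

*Proof*: Starting from $G_{I-i}$, adjoin elements of $S\cap X$ as long as the deficiency stays equal to one. This gives a subspace $Q_1$, spanned by elements of $S$, with $\delta(Q_1)=1$ and
$$\delta(Q_1+\mathbb Rs)=0\quad\text{for all }s\in(S\cap X)\setminus Q_1.\tag{2}$$
Let $Q$ be a maximizer for $Q_1$ as in Theorem 4. Put $\mathcal T=\{P\in\mathcal P:W(P)\subseteq Q\}$ and $\mathcal N=\mathcal P\setminus\mathcal T$. Then
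$$Q=Q_1+\sum_{P\in\mathcal T}W(P),\qquad\dim X/Q=|\mathcal N|+1.$$
Define
$$P^*=Q+\sum_{P\in\mathcal T}U(P)=Q_1+\sum_{P\in\mathcal T}U(P),\qquad v^*=1+\sum_{P\in\mathcal N}v(P),\qquad\mathcal P'=\mathcal T\cup\{P^*\}.$$

*Basic properties.* By Lemma 13.1), we have $P^*\cap X=Q$ and
$$\dim L/P^*=\sum_{P\in\mathcal N}(2v(P)-1)+|\mathcal N|+1=2v^*-1.$$
Since $P^*$ is spanned by elements of $S$, it is a flat. For $P\in\mathcal N$ we have $P^*\subseteq P$, and so $A(P)\subseteq A(P^*)$. It also follows that the intersection of $\mathcal P'$ is $P^*\cap X=Q$.

Since $\nu(Q)<\dim X/Q$, condition (F2) gives $G_I\not\subseteq Q$, so $D_i\not\subseteq Q$. As $D_i\subseteq X$, this means $D_i\not\subseteq P^*$. Hence $D_i\subseteq A(P^*)$.

*$\mathcal P'$ is separated.* Let $P\in\mathcal T$. Then $A(P)\subseteq P^*$ by definition. Suppose there is $s\in A(P^*)\setminus P$. Then $s\in A(P)\subseteq P^*$, so $s$ must belong to an ear $D_j\not\subseteq P^*$. But $s\notin P$ gives $D_j\subseteq A(P)\subseteq P^*$, a contradiction.

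*$P^*$ is a blossom of value $v^*$.* Consider a state that contains an element $s\notin P^*$. We claim that $|\mathcal N|$ moves lead to a state $Z$ that touches all $P\in\mathcal N$ and satisfies $X\subseteq Q+\operatorname{span}(Z)$.

- Let $s\in X$. Then $s\notin Q_1$. By (2), and since $W(P)\subseteq Q$ for $P\in\mathcal T$, there are $w_P\in W(P)$ with
$$Q+\mathbb Rs+\operatorname{span}(w_P:P\in\mathcal N)=X.$$
Apply Lemma 13.3) to $Q+\mathbb Rs$, and recall that $s$ is already captured.
- Let $s\notin P_0$ for some $P_0\in\mathcal P$. Then $P_0\in\mathcal N$, because $A(P)\subseteq P^*$ for $P\in\mathcal T$. The blossom $P_0$ is already touched. By (F2) and Theorem 4, there are $w_P\in W(P)$ with
$$Q+\operatorname{span}(D_i)+\operatorname{span}(w_P:P\in\mathcal N\setminus\{P_0\})=X.$$
Capture $D_i$ with one move. Then apply Lemma 13.3) to $Q+\operatorname{span}(D_i)$ and $\mathcal N\setminus\{P_0\}$.

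This proves the claim. Now cover all $P\in\mathcal N$ with at most $\sum_{P\in\mathcal N}(v(P)-1)$ further moves. By Lemma 13.2), the resulting state covers $P^*$. In total we have used at most $v^*-1$ moves. So $P^*$ is a blossom, and (F1) holds for $(I-i,\mathcal P')$.

*Condition (F2).* We have $G_{I-i}\subseteq Q$. Let $R$ be a subspace with $G_{I-i}\subseteq R\subsetneq Q$, and let $t$ be the number of $P\in\mathcal T$ with $W(P)\not\subseteq R$. We must find $\dim Q/R+1$ blossoms $P\in\mathcal P'$ with $W(P)\not\subseteq R$. Below, $\nu$ and $\delta$ still refer to $\mathcal P$. Theorem 4 gives
$$1=\delta(G_{I-i})\ge\dim X/R-\nu(R)=\big(|\mathcal N|+1+\dim Q/R\big)-\big(|\mathcal N|+t\big).$$
Thus $t\ge\dim Q/R$, and we are done if $W(P^*)\not\subseteq R$.

Assume $W(P^*)\subseteq R$ and put $R^+=R+(U(P^*)\cap X)$. By the basic properties, $R^+$ contains $G_I$ and all $W(P)$ with $P\in\mathcal N$. In particular $\nu(R^+)\le t$. Since $R\subseteq Q\subseteq P^*$, the modular law gives
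$$R^+\cap Q=R+(U(P^*)\cap Q)\subseteq R+W(P^*)=R.$$
Hence $\dim X/R^+\ge\dim Q/R\ge1$. Applying (F2) for the old forest to $R^+$ yields $t\ge\nu(R^+)\ge\dim Q/R+1$. □

**Lemma 17**: If $(I,\mathcal P)$ is a forest and $\delta(G_{I-i})\ge2$ for all $i\in I$, then $2k\le\beta(S)$.

*Proof*: We first show $\delta(\{0\})\ge2|I|$. By Remark 5, there are vectors $w_P$ that attain both $\delta(\{0\})$ and $\delta(G_I)=0$. Let $Y$ be their span. Then $Y+G_I=X$, while $Y+G_{I-i}$ has codimension at least two in $X$ for every $i\in I$. So $D_i$ has rank at least two modulo $Y+G_{I-i}$, and therefore also modulo every smaller subspace. Adding the ears $D_i$, $i\in I$, to $Y$ one by one gives $\delta(\{0\})=\dim X/Y\ge2|I|$.

Now let $H$ be doubly spanning and $P\in\mathcal P$. The set $H\setminus P$ spans $L/P$ even after one element is deleted. So it has a subset $H_P$ of size $2v(P)$ that spans $L/P$. The sets $H_P$ are pairwise disjoint because $\mathcal P$ is separated.

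The space $\operatorname{span}(H_P)\cap P$ is spanned by a single, possibly zero, vector $u_P\in W(P)$. Therefore
$$\dim\operatorname{span}\Big(\bigcup_PH_P\Big)\le\sum_P(2v(P)-1)+\dim\operatorname{span}(u_P:P\in\mathcal P)\le\dim L/X+\dim X-\delta(\{0\}).$$
The right-hand side equals $d-\delta(\{0\})$. As $H$ spans $L$, it has at least $\delta(\{0\})$ elements outside the sets $H_P$. With (F1) we get
$$|H|\ge2\sum_Pv(P)+2|I|=2k.\qquad\square$$

**Theorem 18**: There is an ear decomposition with at most $\beta(S)/2$ ears. In particular,
$$\beta(S)\le\operatorname{opt}(S)\le d+\tfrac12\beta(S).$$

*Proof*: Take an ear decomposition with $k$ minimal, and then a forest with $|I|$ minimal. By Lemmas 15 and 16, we have $\delta(G_{I-i})\ge2$ for all $i\in I$. Lemma 17 gives $2k\le\beta(S)$. The inequalities follow from (1) and Lemma 8. □

**Remark 19**: The upper bound is attained for every odd $d=2m-1$. Take a basis $e_1,\dots,e_{m-1},f_1,\dots,f_m$, and put $w_j=e_j$ for $j<m$ and $w_m=\sum_{j<m}e_j$. Let $S$ consist of the $2m$ vectors $f_j$, $w_j-f_j$ and the $m-1$ vectors $-e_j$. Its cone is the whole space. The first $2m$ vectors span the space and satisfy a relation with full support, so $\beta(S)=2m$. Each vector of $S$ is the only one with a certain sign in a certain coordinate, so $\operatorname{opt}(S)=3m-1=d+m$.

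## 4 Algorithms

We return to arbitrary finite $S\subseteq\mathbb Q^n$ and apply Section 3 to $S_L$.

**Lemma 20**: Let a forest be obtained from $([k],\emptyset)$ by repeated use of Lemma 16. Then the values $\delta(G_{I-i})$ and the constructions of Lemmas 15 and 16 can be computed in polynomial time.

*Proof*: Each deficiency takes one application of Theorem 4. Since $\delta$ does not increase when the subspace grows, one pass through $S\cap X$ finds $Q_1$. So Lemma 16 needs $O(|S|)$ applications of Theorem 4.

With each new blossom $P^*$, store the data of its construction, and regard the members of $\mathcal N$ as its children. There are at most $k$ blossoms in total, and each has at most one parent. The procedure that covers $P^*$ applies Theorem 4 once, makes $|\mathcal N|$ moves, and calls the covering procedure of each child once. So the construction in Lemma 15 treats every blossom once and makes at most $k-1$ moves. Each move is selected from the list in Lemma 10 by linear algebra.

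Encoding lengths do not accumulate. Flats and states are stored as subsets of $S$. The spaces $X$, $W(P)$ and $Q$ are sums of intersections of spans of such subsets, and can be recomputed from them. Every nonzero vector $w_P$ is a basis vector of $W(P)$, an element of $S$, or a partial sum $\sum x_ss$ for a relation $x$ from Lemma 10. Such a relation is determined up to scaling by a subset of $S$, and we normalize it by $x_c=1$. □

**Algorithm 21**: The following polynomial-time procedure returns a generator of size at most $\rho+d+\beta(S_L)/2$ if $d\ge1$, and a minimum generator if $d=0$.

```text
 1: function FIND-SMALL-GENERATOR(S)
 2:     S_L ← {s ∈ S : −s ∈ cone(S)}
 3:     S_C ← (a conically independent generator of cone(S)) \ S_L
 4:     if d = 0 then return S_C
 5:     (D_1, …, D_k) ← an ear decomposition of S_L
 6:     (I, 𝒫) ← ([k], ∅)
 7:     while there is i ∈ I with δ(G_{I−i}) ≤ 1 do
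 8:         if δ(G_{I−i}) = 1 then
 9:             (I, 𝒫) ← the forest from Lemma 16
10:         else
11:             (D_1, …, D_k) ← the shorter decomposition from Lemma 15
12:             (I, 𝒫) ← ([k], ∅), with the new k
13:     return S_C ∪ D_1 ∪ … ∪ D_k
```

*Proof*: Correctness: By Lemma 3, the set $S_C$ contains exactly one vector for each of the $\rho$ extreme rays. By Lemmas 3 and 8, the output is a generator. Its size is $\rho$ if $d=0$, and $\rho+d+k$ otherwise. The pair $(I,\mathcal P)$ is a forest throughout the loop. When the loop ends, Lemma 17 gives $k\le\beta(S_L)/2$.

Runtime: Lines 2 and 3 solve $O(|S|)$ linear programs, see [1, Lemma 18 and Algorithm 19]. Line 5 is polynomial by Lemma 8. Each iteration decreases $(k,|I|)$ lexicographically, and $|I|\le k\le d$. So there are $O(d^2)$ iterations, each of which is polynomial by Lemma 20. □

This yields our main result.

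**Theorem 22**: For every finite $S\subseteq\mathbb Q^n$, a conically independent generator $S'\subseteq S$ with the following property can be computed in deterministic polynomial time. If $d=0$, then $S'$ is minimum. If $d\ge1$, then
$$|S'|\le\operatorname{opt}(S)+\frac{d-1}2\le\frac32\operatorname{opt}(S)-1.$$

*Proof*: Run Algorithm 21 and then delete redundant vectors one at a time. Let $d\ge1$. By (1) and Lemma 3,
$$|S'|\le\rho+d+\tfrac12\operatorname{opt}(S_L)=\operatorname{opt}(S)+d-\tfrac12\operatorname{opt}(S_L)\le\operatorname{opt}(S)+\tfrac{d-1}2.$$
The second inequality of the theorem follows from $d+1\le\operatorname{opt}(S)$. □

## 5 Hardness of approximation

We reduce from hypergraph vertex cover. Dinur, Guruswami, Khot and Regev [17, Section 4] show, for all $r\ge3$ and $\varepsilon>0$, that it is NP-hard to distinguish minimum cover weight at most $\frac1{r-1}+\varepsilon$ from at least $1-\varepsilon$ in $r$-uniform hypergraphs of total weight one. Taking $r$ large gives the following statement.

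**Theorem 23** ([17]): For every $\eta\in(0,\frac12)$ there is an integer $r$ for which the following problem is NP-hard. The input is a hypergraph $(V,\mathcal E)$ with nonempty edges of size at most $r$ and positive rational vertex weights $\omega_v$ that sum to one. The task is to distinguish between two cases:
1) some vertex cover has weight at most $\eta$;
2) every vertex cover has weight at least $1-\eta$.

**Theorem 24**: Let $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a generator of size at most $(\frac32-\varepsilon)\operatorname{opt}(S)$, and none always finds one of size at most $\operatorname{opt}(S)+(\frac12-\varepsilon)d$. This holds even if $\operatorname{cone}(S)=\mathbb R^n$ and all entries are integers whose absolute values are bounded in terms of $\varepsilon$.

*Proof*: We may assume $\varepsilon<\frac12$. Since $d\le\operatorname{opt}(S)$, the second guarantee implies the first, so it suffices to exclude the first. Choose a rational $\eta\in(0,\frac12)$ with $\frac{3-\eta}{2+2\eta}>\frac32-\varepsilon$, and take an instance of Theorem 23.

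Put $M=\lceil(|\mathcal E|+4|V|+1)/\eta\rceil$. Choose disjoint index sets $B_v$ of size $\lceil M\omega_v\rceil$ for $v\in V$. Write $B_C=\bigcup_{v\in C}B_v$ and $B=B_V$. We work in the space with basis $g_h$ ($h\in\mathcal E$) and $e_u,f_u$ ($u\in B$). Let $S$ consist of the vectors
$$-g_h\quad(h\in\mathcal E),\qquad e_u,\ \ f_u,\ \ \bar f_u=-f_u-e_u\quad(u\in B),$$
$$b=\sum_{u\in B}e_u-\sum_{h\in\mathcal E}g_h,\qquad z_v=\sum_{h\ni v}g_h-r\sum_{u\in B_v}e_u\quad(v\in V).$$
This construction takes polynomial time.

*From covers to generators.* Let $C$ be a vertex cover. Let $S'$ consist of $b$, all $-g_h$, all $f_u$ and $\bar f_u$, the $z_v$ with $v\in C$, and the $e_u$ with $u\in B_C$. Then $\operatorname{cone}(S')$ contains all $-g_h$ and all $-e_u=f_u+\bar f_u$. It also contains
$$b+2\sum_{v\in C}z_v+2r\sum_{u\in B_C}e_u,$$
whose $g$- and $e$-coordinates are all positive and whose $f$-coordinates vanish. So $\operatorname{cone}(S')$ contains the span of all $g_h$ and $e_u$, and then also every $-f_u=\bar f_u+e_u$. It is therefore the whole space. Taking $C=V$ shows the same for $\operatorname{cone}(S)$.

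In case 1) we obtain
$$\operatorname{opt}(S)\le1+|\mathcal E|+2|B|+|C|+|B_C|\le(2+\eta)M+|\mathcal E|+4|V|+1\le(2+2\eta)M.$$

*From generators to covers.* Let $S'$ be any generator. It contains $f_u$ and $\bar f_u$ for all $u$, since these are the only vectors with a positive and a negative $f_u$-coordinate, respectively. As $-\sum_{s\in S'}s\in\operatorname{cone}(S')$, there is a relation $\sum_{s\in S}\lambda(s)s=0$ with $\lambda>0$ on $S'$ and $\lambda=0$ elsewhere. Its $g_h$-coordinate gives
$$\sum_{v\in h}\lambda(z_v)=\lambda(b)+\lambda(-g_h)\ge\lambda(b).$$
Hence $C=\{v\in V:r\lambda(z_v)\ge\lambda(b)\}$ is a vertex cover. For $v\in C$ and $u\in B_v$, the $e_u$-coordinate gives
$$\lambda(e_u)=\lambda(\bar f_u)+r\lambda(z_v)-\lambda(b)>0,$$
so $e_u\in S'$. In case 2) it follows that $|S'|\ge2|B|+|B_C|\ge(3-\eta)M$.

By the choice of $\eta$, a $(\frac32-\varepsilon)$-approximation would distinguish the two cases. □
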